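\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp limits to undersmoothing in kernel ridge regression imputation under eigenfunction moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression imputation estimates a mean when responses are missing at random. Wang and Kim (2021) state that it is efficient for tuning parameters $n^{-2\ell}\ll\lambda\ll n^{-1}$ if the kernel eigenvalues decay like $j^{-2\ell}$ and the eigenfunctions have uniformly bounded moments of some order $2k\ge4$. The regression function is assumed to lie in the kernel space, with bounded error variance and response probabilities bounded away from zero. For every integer $\ell\ge2$, we find all deterministic sequences $\lambda\to0$ for which these assumptions imply efficiency. They are those with $\lambda_n^*\ll\lambda=O(n^{-1})$, where $\lambda_n^*$ is $n^{-2\ell}$ if $k>2\ell$, $n^{-2\ell}\log n$ if $k=2\ell$, and $n^{-2\ell-1+2\ell/k}$ if $k<2\ell$. Thus the whole stated range is valid if and only if $k>2\ell$. If $k<\ell$, the estimator can be inconsistent inside that range. The counterexamples inside the range use the Sobolev space on $[0,1]$ with an equivalent norm. The positive result follows from counting the directions in which the sample covariance operator is too small. We also find the exact lower limits on $\lambda$ for univariate Sobolev kernels of order at least two under arbitrary covariate distributions, and for kernels with sub-Gaussian eigenvalues under the moment condition.
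\end{abstract}

\section{Introduction}

Regression imputation is a common treatment of item nonresponse. When the regression is nonparametric, it is usually undersmoothed so that its bias does not affect inference about the mean. A theory of imputation should therefore say how much undersmoothing is safe.

\citet{cheng1994} proved root-$n$ consistency of imputation by kernel smoothing. \citet{newey2018} obtained fast remainder rates for regression splines. \citet{wong2018} and \citet{kallus2020} studied weights that balance a reproducing kernel Hilbert space (RKHS). \citet{hirshberg2019} identified minimax linear weighting with kernel ridge regression (KRR) imputation, and proved efficiency for $\lambda\asymp n^{-1}$ under regularity conditions on the kernel. \citet{mou2023} showed that KRR estimators attain the local minimax risk up to constants without strict overlap. \citet{wang2021} considered much smaller tuning parameters. For a Sobolev kernel of order $\ell$, and for other kernels with the same eigenvalue decay, they stated that KRR imputation is efficient whenever
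\begin{equation}\label{window}
n\lambda\to0,\qquad n\lambda^{1/(2\ell)}\to\infty .
\end{equation}
Their only condition on the eigenfunctions is a uniform bound on the moments of order $2k$, for some $k\ge2$.

The available theory of KRR does not cover this range under that condition. The condition comes from \citet{zhang2013}, whose remainder terms are small when the effective dimension is below $n^{1/2}$, that is, when $\lambda\gg n^{-\ell}$. \citet{fischer2020} allow larger effective dimensions under sup-norm conditions. \citet{oliveira2016} bounds a sample covariance matrix from below using moments of all linear combinations of the coordinates. \citet{mourtada2022} need only a bounded kernel, but lose a factor of order $(n\lambda)^{-1}$ when $n\lambda\to0$.

In this paper, we determine what the moment condition implies under the remaining assumptions of \citet{wang2021}. For integer $\ell\ge2$, we give a necessary and sufficient condition on a deterministic tuning sequence. The answer changes at $k=2\ell$. Above this value, (\ref{window}) is sufficient and its second part cannot be relaxed. At or below this value, (\ref{window}) is not sufficient. For $k<2\ell$, we also find the exact worst-case order of the error in the part of the range where efficiency fails. To our knowledge, these moment thresholds are new.

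The positive result rests on a bound for the expected number of directions in which the sample covariance operator falls below half of its mean. Imputation tolerates such directions if there are few of them. The counterexamples place a rare covariate value near two almost coincident common values. The fit then extrapolates a very noisy slope to the rare value.

Section 2 describes the setup, and Section 3 presents the main theorems. Section 4 treats arbitrary covariate distributions and sub-Gaussian eigenvalues. Section 5 concludes. All proofs are given in the supplementary material that follows.

\section{Basic setup}

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, where $y_i$ is observed only if $\delta_i=1$. The parameter is $\theta=E(Y)$. Write $\PP$ for the distribution of $X$, $m(x)=E(Y\mid x)$ and $\pi(x)=\Pr(\delta=1\mid x)$.

Throughout, $K$ is a bounded measurable kernel whose RKHS $\HH$ is separable and dense in $L^2(\PP)$, and $\lambda=\lambda_n>0$ is a deterministic sequence tending to zero. The KRR imputation estimator is
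\[
\hat\theta_I=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat m(x_i)\},\qquad
\hat m=\argmin_{h\in\HH}\Big[\frac1n\sum_{i=1}^n\delta_i\{y_i-h(x_i)\}^2+\lambda\norm h_\HH^2\Big].
\]
The criterion displayed by \citet{wang2021} omits the factor $1/n$. Their bias and variance calculations, and hence (\ref{window}), refer to the normalization used here.

Let $K_x=K(\cdot,x)$ and $T=E(K_X\otimes K_X)$, an operator on $\HH$. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues. The corresponding eigenfunctions $\psi_j$ are normalized to form an orthonormal basis of $L^2(\PP)$. The leverage function is
\[
L_t(x)=\ip{K_x}{(T+t)^{-1}K_x}_\HH=\sup_{h\ne0}\frac{h(x)^2}{\int h^2d\PP+t\norm h_\HH^2},\qquad t>0 .
\]
It equals $\sum_j\mu_j\psi_j(x)^2/(\mu_j+t)$ almost everywhere. Its mean is the effective dimension $\gamma(t)=\sum_j\mu_j/(\mu_j+t)$.

For an integer $\ell$, let $W=W_2^\ell[0,1]$, with $\norm h_W^2=\int_0^1\{h^2+(h^{(\ell)})^2\}$. By a \emph{Sobolev kernel of order $\ell$} we mean the reproducing kernel of $W$ under any equivalent Hilbert norm. The smoothing spline kernel of \citet{wang2021} is one example.

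The efficiency bound for $\theta$ is $\Var(\eta)$, where $\eta=m(X)+\delta\{Y-m(X)\}/\pi(X)$ \citep{robins1994}. Write $\bar\eta_n$ for the sample mean of the $\eta_i$. We call $\hat\theta_I$ \emph{efficient} if
\[
n^{1/2}(\hat\theta_I-\theta)\to N\{0,\Var(\eta)\}\quad\text{in distribution.}
\]
The kernel and the distribution do not depend on $n$, in the counterexamples as well as in the positive results.

\section{Main theory}

We use the three assumptions of \citet{wang2021}.
\begin{description}
\item{[A1]} For a given real $k\ge2$, there is $\rho<\infty$ such that $E|\psi_j(X)|^{2k}\le\rho^{2k}$ for all $j$.
\item{[A2]} We have $m\in\HH$ and $\Var(Y\mid X)\le\sigma^2$ for some $\sigma^2<\infty$.
\item{[A3]} Given $X$, the variables $Y$ and $\delta$ are independent, and $\pi(X)\ge c_0$ for some $c_0>0$.
\end{description}
By Minkowski's inequality, [A1] gives $E\{L_t(X)^k\}\le\rho^{2k}\gamma(t)^k$. If $\mu_j=O(j^{-2\ell})$ with $\ell>1/2$, it follows that
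\begin{equation}\label{lev}
E\{L_t(X)^k\}\le Ct^{-k/(2\ell)},\qquad 0<t\le1 .
\end{equation}
The next lemma turns such a moment bound into a count of poorly sampled directions.

\begin{lemma}\label{count}
Let $u,u_1,\ldots,u_n$ be independent and identically distributed vectors in a separable Hilbert space, with $\Sigma=E(u\otimes u)\preceq I$ and $E\norm u^{2k}<\infty$ for some $k\ge2$. The expected number of eigenvalues of $\Sigma-n^{-1}\sum_iu_i\otimes u_i$ that exceed $1/2$ is at most
\[
C_k\,n^{1-k}E\norm u^{2k},
\]
where $C_k$ depends only on $k$.
\end{lemma}

Define the critical tuning parameter
\begin{equation}\label{critical}
\lambda_n^*=\begin{cases}
n^{-2\ell}, & k>2\ell,\\
n^{-2\ell}\log n, & k=2\ell,\\
n^{-2\ell-1+2\ell/k}, & k<2\ell.
\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Suppose that [A1]--[A3] hold and that $\mu_j=O(j^{-2\ell})$ for a real $\ell>1/2$. If $n^{-2\ell}\le\lambda=O(n^{-1})$, then
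\[
n^{1/2}(\hat\theta_I-\bar\eta_n)=o_p(1)+O_p\Big\{\Big(\frac1{n\lambda^{1/(2\ell)}}+\frac{\lambda_n^*}{\lambda}\Big)^{1/2}\Big\}.
\]
In particular, $\hat\theta_I$ is efficient if $n\lambda=O(1)$ and $\lambda/\lambda_n^*\to\infty$. The same conclusions hold with (\ref{lev}) in place of [A1].
\end{theorem}

The term $\lambda_n^*/\lambda$ cannot be reduced. To show this, we use the \emph{null model}, in which $\pi\equiv1/2$ and $Y$ is standard normal and independent of $(X,\delta)$. It satisfies [A2] and [A3], with $\theta=0$ and $\Var(\eta)=2$.

\begin{theorem}\label{lower}
Let $\ell\ge2$ be an integer, $2\le k\le2\ell$ and $M>0$. Suppose that $n\lambda^{1/(2\ell)}\to\infty$ and $\lambda=O(\lambda_n^*)$ along an infinite set $\mathcal N$ of sample sizes. Then there are a distribution $\PP$ on $[0,1]$ and a Sobolev kernel of order $\ell$ such that $\mu_j=j^{-2\ell}$ for all $j$, [A1] holds, and, in the null model,
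\[
\Pr\Big\{n^{1/2}|\hat\theta_I-\theta|\ge M\max(1,\lambda_n^*/\lambda)^{1/2}\Big\}\ge\frac1{100}
\]
for infinitely many $n\in\mathcal N$.
\end{theorem}

The eigenvalues in Theorem \ref{lower} are simple, so [A1] does not depend on a choice of eigenbasis. Two further examples with trigonometric eigenfunctions complete the characterization.

\begin{theorem}\label{iff}
Let $\ell\ge2$ be an integer and $k\ge2$. The estimator $\hat\theta_I$ is efficient for every kernel and distribution satisfying [A1]--[A3] and $\mu_j=O(j^{-2\ell})$ if and only if
\[
n\lambda=O(1)\qquad\text{and}\qquad\lambda/\lambda_n^*\to\infty .
\]
\end{theorem}

\begin{remark}
For the class in Theorem \ref{iff}, condition (\ref{window}) guarantees efficiency exactly when $k>2\ell$. It guarantees consistency exactly when $k\ge\ell$. To see the latter, suppose that $k<2\ell$. Under (\ref{window}), we have $\lambda_n^*/(n\lambda)=o(n^{2\ell/k-2})$, so Theorem \ref{upper} gives consistency for $k\ge\ell$. For $k<\ell$, take $\lambda=n^{-\kappa}$ with $2\ell+2-2\ell/k<\kappa<2\ell$. The estimator in Theorem \ref{lower} is then not bounded in probability.
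\end{remark}

\begin{remark}\label{spline}
Theorem \ref{lower} contradicts the extension to all kernels with Sobolev eigenvalue decay in Remark 2 of \citet{wang2021}. It also contradicts their Theorem 1 if equivalent norms are allowed. The proof shows that $\PP$ can be chosen so that the same lower bound holds for the smoothing spline kernel, and that this kernel then satisfies (\ref{lev}). We do not claim that its eigenfunctions satisfy [A1].
\end{remark}

\begin{remark}
Lemma \ref{count} excludes all poorly sampled directions only when $\lambda\gg n^{-2\ell(1-1/k)}$. For $k<2\ell$, Theorem \ref{upper} allows $\lambda$ to be smaller than this by a factor of $n$. For $k>2\ell$, it allows every effective dimension $\lambda^{-1/(2\ell)}=o(n)$, with no logarithmic loss.
\end{remark}

\section{Other designs and kernels}

Assumption [A1] is hard to check because the eigenfunctions depend on the unknown $\PP$. If it is dropped, the lower limit on $\lambda$ for a Sobolev kernel is $n^{-2}$ at every order $\ell\ge2$.

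\begin{theorem}\label{free}
Fix any Sobolev kernel of integer order $\ell\ge2$, such as the smoothing spline kernel, and suppose that $n\lambda=O(1)$. Then $\hat\theta_I$ is efficient for every distribution with $X\in[0,1]$ satisfying [A2] and [A3] if and only if $\liminf n^2\lambda>0$. Otherwise, $n^{1/2}(\hat\theta_I-\theta)$ is not bounded in probability for some such distribution.
\end{theorem}

For example, let $\ell=2$ and $\lambda=n^{-\kappa}$, so that (\ref{window}) reads $1<\kappa<4$. The exact range in Theorem \ref{iff} is $1\le\kappa<3$ for $k=2$ and $1\le\kappa<11/3$ for $k=3$. The exact range in Theorem \ref{free} is $1\le\kappa\le2$.

\citet{wang2021} also consider sub-Gaussian eigenvalues, meaning that $\mu_j\le c_1\exp(-c_2j^2)$ for some $c_1,c_2>0$. Their lower restriction on $\lambda$ in that case is $\log(1/\lambda)=o(n^2)$. This is insufficient for every finite $k$.

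\begin{theorem}\label{gauss}
Let $k\ge2$ and suppose that $n\lambda=O(1)$. Then $\hat\theta_I$ is efficient for every kernel and distribution with sub-Gaussian eigenvalues satisfying [A1]--[A3] if and only if
\[
\log(1/\lambda)=o(n^{2-2/k}).
\]
Otherwise, there is such a model, with a continuous kernel on a compact subset of $\mathbb R$, in which $\hat\theta_I$ is not bounded in probability.
\end{theorem}

\section{Concluding remarks}

The amount of undersmoothing that KRR imputation tolerates is not determined by the eigenvalue decay alone. Under [A1], it also depends on the number of moments, as described by (\ref{critical}). The choice $\lambda\asymp n^{-1}$ studied by \citet{hirshberg2019} is excluded by (\ref{window}), but it is efficient in every class considered here.

Several questions remain. Our lower bounds concern the KRR imputation estimator with deterministic tuning. They do not cover cross-validation or entropy-based propensity score weights. We also do not know whether [A1] with $k\le2\ell$, imposed on the smoothing spline kernel itself, restricts $\PP$ enough to make (\ref{window}) sufficient.

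\appendix
\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

We write $\alpha=2\ell$ and $\ip fh_n=n^{-1}\sum_i\delta_if(x_i)h(x_i)$, with seminorm $\norm\cdot_n$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\subsection{Linearization}

Let $g=1/\pi-1$ be the odds of nonresponse, and put
\[
\hat T=\frac1n\sum_i\delta_iK_{x_i}\otimes K_{x_i},\qquad
\hat b=\frac1n\sum_i(1-\delta_i)K_{x_i},\qquad
\hat g=(\hat T+\lambda)^{-1}\hat b .
\]
Since $\hat m=(\hat T+\lambda)^{-1}n^{-1}\sum_i\delta_iy_iK_{x_i}$, we have the weighting representation used by \citet{hirshberg2019},
\begin{equation}\label{weights}
\hat\theta_I=\frac1n\sum_i\delta_i\{1+\hat g(x_i)\}y_i .
\end{equation}
Define
\[
\xi=\frac1n\sum_i\Big\{1-\frac{\delta_i}{\pi(x_i)}\Big\}K_{x_i},\qquad \hat u=(\hat T+\lambda)^{-1}\xi,\qquad\tilde g=\hat g-\hat u .
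\]
Then $\tilde g$ minimizes $\norm{g-h}_n^2+\lambda\norm h_\HH^2$ over $\HH$. Call the minimum $A_n$. Because $\HH$ is dense in $L^2(\PP)$,
\[
E(A_n)\le\inf_h\Big\{\int(g-h)^2d\PP+\lambda\norm h_\HH^2\Big\}\to0 .
\]
The quantity to be controlled is
\begin{equation}\label{Q}
Q=\ip\xi{\hat u}_\HH=\norm{\hat u}_n^2+\lambda\norm{\hat u}_\HH^2
=\sup_{h\ne0}\frac{\ip\xi h_\HH^2}{\norm h_n^2+\lambda\norm h_\HH^2}.
\end{equation}
Indeed, (\ref{weights}) and the identity $\ip{\hat g}m_n-\ip{\hat b}m_\HH=-\lambda\ip{\hat g}m_\HH$ give
\begin{equation}\label{decomp}
\hat\theta_I-\bar\eta_n=-\lambda\ip{\hat g}m_\HH+\frac1n\sum_i\delta_i\{\hat g(x_i)-g(x_i)\}\{y_i-m(x_i)\}.
\end{equation}
Under [A2] and [A3], therefore,
\begin{equation}\label{rem}
nE\{(\hat\theta_I-\bar\eta_n)^2\mid x_i,\delta_i,\ i\le n\}\le2\max(\sigma^2,n\lambda\norm m_\HH^2)(A_n+Q).
\end{equation}
Thus $n\lambda=O(1)$ and $Q=o_p(1)$ imply efficiency.

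In the null model, $g=1$. Given the $x_i$ and $\delta_i$, the variable $n^{1/2}\hat\theta_I$ is then centered normal with standard deviation
\begin{equation}\label{sd}
\norm{1+\hat g}_n=\norm{2+\hat u}_n+o_p(1)\ge\norm{\hat u}_n-2-o_p(1).
\end{equation}
We will also use the fact that $\norm{\hat u}_n^2=\ip\xi{\hat T(\hat T+\lambda)^{-2}\xi}_\HH$ is nonincreasing in $\lambda$.

\subsection{Proof of Lemma \ref{count}}

We use the noncommutative Rosenthal inequality \citep{junge2008}. For $p\ge2$ and independent centered self-adjoint random matrices $Z_i$,
\begin{equation}\label{ros}
E\tr\Big|\sum_iZ_i\Big|^p\le C_p\Big[\tr\Big\{\Big(\sum_iEZ_i^2\Big)^{p/2}\Big\}+\sum_iE\tr|Z_i|^p\Big].
\end{equation}
The constant does not depend on the dimension, so (\ref{ros}) extends to the operators below by finite-dimensional projection.

Put $M_k=E\norm u^{2k}$, $v_i=u_i1(\norm{u_i}^2\le n)$, $\Sigma'=E(v_1\otimes v_1)$ and $Z_i=(\Sigma'-v_i\otimes v_i)/n$. Then
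\[
\Sigma-\frac1n\sum_iu_i\otimes u_i\preceq(\Sigma-\Sigma')+\sum_iZ_i,\qquad\Sigma-\Sigma'\succeq0 .
\]
By the min-max principle, the count in the lemma is at most the total number of eigenvalues above $1/4$ of the two operators on the right. It is therefore at most
\[
4\tr(\Sigma-\Sigma')+4^p\tr\Big|\sum_iZ_i\Big|^p .
\]
The first trace equals $E\{\norm u^21(\norm u^2>n)\}\le n^{1-k}M_k$.

Take $p=2(k-1)$, so that $p\ge k\ge2$. Then
\[
\sum_iE\tr|Z_i|^p\le2^pn^{1-p}E\norm{v_1}^{2p}\le2^pn^{1-k}M_k .
\]
Also, $\sum_iEZ_i^2\preceq V/n$, where $V=E(\norm{v_1}^2v_1\otimes v_1)$. A unit vector $e$ has $E\ip{v_1}e^2\le1$, so H\"older's inequality gives
\[
\ip e{Ve}^{k-1}\le E\{\norm{v_1}^{2k-2}\ip{v_1}e^2\}.
\]
Summing over an eigenbasis of $V$ yields $\tr(V^{k-1})\le M_k$. Hence the first term in brackets in (\ref{ros}) is at most $n^{1-k}M_k$, and the lemma follows. \qed

\subsection{Proof of Theorem \ref{upper}}\label{Supper}

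\emph{Step 1: decoupling.} Split the sample into two halves, each of size at least $n/3$, and write $\xi=\xi_1+\xi_2$ accordingly. Let $\hat S$ be the average of $\{\delta_i/\pi(x_i)\}K_{x_i}\otimes K_{x_i}$ over the second half. Then $E\hat S=T$ and $\hat T+\lambda\succeq(c_0/3)(\hat S+\lambda)$. The vector $\xi_1$ is independent of $\hat S$, and $E(\xi_1\otimes\xi_1)\preceq T/(nc_0)$. Thus $\ip{\xi_1}{(\hat T+\lambda)^{-1}\xi_1}_\HH$ is bounded by a variable whose conditional mean given $\hat S$ is at most $3G/(nc_0^2)$, where
\[
G=\tr\{T(\hat S+\lambda)^{-1}\}.
\]
The same argument applies with the halves exchanged, and $Q\le2\sum_{j=1}^2\ip{\xi_j}{(\hat T+\lambda)^{-1}\xi_j}_\HH$. Consequently, any $O_p$ or $o_p$ bound on $G/n$ that is valid for both halves also holds for $Q$.

\emph{Step 2: reduction to eigenvalue counts.} Let $N(t)$ be the number of eigenvalues of $T-2\hat S$ above $t$. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $(\hat S+\lambda)^{-1/2}T(\hat S+\lambda)^{-1/2}$, which sum to $G$. Since $b_j\le\mu_j/\lambda$, we have $\sum_j\min(b_j,2)\le3\gamma(\lambda)$. For $y\ge2$, on any subspace where $T>y(\hat S+\lambda)$ as quadratic forms, we also have $T-2\hat S>y\lambda$. Hence $\#\{j:b_j>y\}\le N(y\lambda)$. Integration over $y\ge2$ gives
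\begin{equation}\label{trace}
G\le3\gamma(\lambda)+\frac1\lambda\int_\lambda^\infty N(t)\,dt .
\end{equation}
The inequality $T-2\hat S>t$ is equivalent to $T-\hat S>(T+t)/2$. Applying Lemma \ref{count} to $u_i=\{\delta_i/\pi(x_i)\}^{1/2}(T+t)^{-1/2}K_{x_i}$, we obtain
\begin{equation}\label{EN}
EN(t)\le Cn^{1-k}E\{L_t(X)^k\}.
\end{equation}

\emph{Step 3: integration.} Assume (\ref{lev}), which implies $\gamma(t)\le Ct^{-1/\alpha}$ for $t\le1$. Let $t_0=Bn^{-\alpha(1-1/k)}$ for a constant $B$. By (\ref{EN}), $\Pr\{N(t_0)\ge1\}\le CB^{-k/\alpha}$ for large $n$, and this is arbitrarily small for large $B$. If $N(t_0)=0$, the integral in (\ref{trace}) stops at $t_0$, and it vanishes if $t_0\le\lambda$. For $n^{-\alpha}\le\lambda<t_0$,
\[
\frac1nE\int_\lambda^{t_0}N(t)\,dt\le Cn^{-k}\int_{n^{-\alpha}}^{t_0}t^{-k/\alpha}dt\le C_B\lambda_n^* .
\]
The last integral is controlled by its lower endpoint if $k>\alpha$ and by its upper endpoint if $k<\alpha$. It is $O(\log n)$ if $k=\alpha$. These are the three cases of (\ref{critical}). We conclude that
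\begin{equation}\label{Qrate}
Q=O_p\Big(\frac1{n\lambda^{1/\alpha}}+\frac{\lambda_n^*}\lambda\Big)\qquad\text{for }\lambda\ge n^{-\alpha},
\end{equation}
and the theorem follows from (\ref{rem}). \qed

\medskip
The proof of (\ref{Qrate}) uses only [A3] and (\ref{lev}). It remains valid if $K_x$ is replaced by $1(x\in F)K_x$ in the definitions of $T$, $\hat T$, $\xi$ and $L_t$, for a fixed measurable set $F$.

\subsection{Designs that force extrapolation}\label{Sdesign}

Let $\ell\ge2$ be an integer. Suppose that, for each $n$ in an infinite set, we are given a finite list of lengths $d$, with repetitions allowed. Assume that, along this set,
\begin{equation}\label{lengths}
\sum d\to0,\qquad n\min d\ge n^{c}\ \text{ for some }c>0,\qquad n^{-1}\ll\lambda^{1/\alpha}\ll\min d .
\end{equation}
Put
\[
\Delta_n=\frac1{n^2\lambda}\sum d^{\alpha-1}.
\]

\emph{Construction.} Fix $0<\beta\le1/(2\ell+2)$. Choose sample sizes $n_1<n_2<\cdots$ from the set, with $n_1$ large and $n_{r+1}\ge n_r^2$. We call the list for $n_r$ stage $r$. Take the sequence so sparse that all lengths together sum to at most $1/3$, and those after stage $r$ sum to $o(1/n_r)$. For each length, place an open interval $I=(b,b+d)$, called a cell, so that the concentric intervals of triple length are disjoint subsets of $[0,1]$.

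Consider a cell of stage $r$, and write $n=n_r$. Its \emph{anchors} are the points $b+jd/(\ell+1)$, $j=1,\ldots,\ell$. Let $a_I$ be the first anchor, and put
\[
\epsilon_I=(\lambda_n/d^\alpha)^{1/2}<\beta,\qquad a_I'=a_I+\epsilon_Id,\qquad z_I=a_I+\beta d .
\]
Give mass $1/n$ to the \emph{light atom} $z_I$. Divide the remaining mass $d-1/n$ equally among the anchors and $a_I'$, which we call the \emph{heavy atoms}. On the complement $F$ of all cells, let $\PP$ be Lebesgue measure. This defines a probability distribution on $[0,1]$.

\emph{Local inequalities.} Constants in (\ref{sup})--(\ref{bulk}) depend only on $\ell$. Let $H_I(h)$ be the maximum of $|h|$ over the heavy atoms of $I$, and let $|h|_I^2=d^{\alpha-1}\int_I(h^{(\ell)})^2$. For $h\in W$,
\begin{align}
\sup_I|h|&\le C\{H_I(h)+|h|_I\},\label{sup}\\
|h(z_I)|&\le C\{H_I(h)/\epsilon_I+\beta^{3/2}|h|_I\}.\label{extrap}
\end{align}
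To prove these, rescale $I$ to unit length. A polynomial of degree less than $\ell$ is determined by its values at the anchors. Hence the maximum of $|h|$ over the anchors plus $\norm{h^{(\ell)}}_2$ is an equivalent Sobolev norm. It controls $\norm h_\infty$ and $\norm{h''}_2$, which gives (\ref{sup}). By the mean value theorem, the quantity
\[
h(z_I)-h(a_I)-(\beta/\epsilon_I)\{h(a_I')-h(a_I)\}
\]
equals $\beta\{h'(s)-h'(s')\}$ for some $s,s'\in[a_I,z_I]$. Its absolute value is at most $\beta^{3/2}\norm{h''}_2$, which gives (\ref{extrap}).

Next let $x\in F$, $0<s\le1$ and $U=[x-s,x+s]\cap[0,1]$. For each cell $I$, reflect $U\cap I$ in the endpoint of $I$ nearest to $x$. The images are disjoint subsets of $U\cap F$, so $|U\cap F|\ge|U|/2$. The Remez inequality bounds a polynomial of degree less than $\ell$ on $U$ by $C$ times its supremum on any subset of measure $|U|/4$. With Markov's inequality, it gives $\sup_Up^2\le Cs^{-1}\int_{U\cap F}p^2$ for every such polynomial $p$. Approximating $h$ by its Taylor polynomial, we obtain
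\begin{equation}\label{bulk}
\sup_Uh^2\le\frac Cs\Big(\int_Fh^2+s^\alpha\norm h_W^2\Big).
\end{equation}

\begin{lemma}\label{design}
For every $\Lambda\ge1$, there are positive constants $\beta$, $\Delta_0$ and $c_*$, depending only on $\ell$ and $\Lambda$, with the following property. Suppose that (\ref{lengths}) holds, that $\Delta_n\ge\Delta_0$, and that $\PP$ is constructed as above. For every Sobolev kernel with $\Lambda^{-1}\norm h_W\le\norm h_\HH\le\Lambda\norm h_W$, the null model satisfies
\[
\Pr\big(\norm{\hat u}_n\ge c_*\Delta_n^{1/2}\big)\ge1/20
\]
for $n=n_r$ and all large $r$.
\end{lemma}

\begin{proof}
Take $n=n_r$. With probability tending to one, no unit falls in a cell of a later stage. We can then write $\xi=\xi_F+\xi_H+\xi_Z$. Here $\xi_F$ collects the units in $F$, $\xi_Z$ those at the light atoms of stage $r$, and $\xi_H$ those at all other atoms of stages up to $r$.

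By (\ref{bulk}) with $s=t^{1/\alpha}$, the vectors $1(x\in F)K_x$ satisfy (\ref{lev}) for every $k$. Apply (\ref{Qrate}) to them with some $k>\alpha$. With probability tending to one,
\begin{equation}\label{xiF}
|\ip{\xi_F}h_\HH|\le(\norm h_n^2+\lambda\norm h_\HH^2)^{1/2}\qquad\text{for all }h .
\end{equation}

Each atom contributing to $\xi_H$ has expected count at least a fixed positive power of $n$, and there are at most $n$ such atoms. By Chernoff's bound, with probability tending to one, the respondent and nonrespondent counts at all of them lie between $2/3$ and $4/3$ times their means. The difference of the two counts is then at most the respondent count in absolute value. Therefore
\begin{equation}\label{xiH}
|\ip{\xi_H}h_\HH|\le\norm h_n,\qquad\sum_Id\,H_I(h)^2\le C\norm h_n^2 .
\end{equation}
Here and below, sums run over cells of stage $r$.

Let $N_I$ be the number of units at $z_I$. Since $EN_I^2\le2$, the inequality $\sum_IN_I^2d^{\alpha-1}\le100\sum_Id^{\alpha-1}$ fails with probability at most $1/50$. By (\ref{extrap}) and the definition of $\epsilon_I$,
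\[
|h(z_I)|\le C\Big(\frac{d^{\alpha-1}}\lambda\Big)^{1/2}\Big\{d^{1/2}H_I(h)+\beta^{3/2}\lambda^{1/2}\norm{h^{(\ell)}}_{L^2(I)}\Big\}.
\]
On the events described, the Cauchy--Schwarz inequality gives
\begin{equation}\label{xiZ}
|\ip{\xi_Z}h_\HH|\le\frac1n\sum_IN_I|h(z_I)|\le C_3\Delta_n^{1/2}\big(\norm h_n+\beta^{3/2}\lambda^{1/2}\norm h_\HH\big),
\end{equation}
where $C_3$ depends only on $\ell$ and $\Lambda$. Taking $h=\hat u$ in (\ref{xiF})--(\ref{xiZ}) yields
\begin{equation}\label{Qup}
Q\le(2+C_3\beta^{3/2}\Delta_n^{1/2})Q^{1/2}+C_3\Delta_n^{1/2}\norm{\hat u}_n .
\end{equation}

We now bound $Q$ from below. Call a cell exposed if its light atom holds exactly one unit and that unit is a nonrespondent. This has probability $(1-1/n)^{n-1}/2>1/6$. Let $S$ be the sum of $d^{\alpha-1}$ over exposed cells. The ratio $S/\sum_Id^{\alpha-1}$ lies in $[0,1]$ and has mean above $1/6$. It is thus at least $1/12$ with probability at least $1/12$.

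Fix a smooth function $\varphi$ with compact support in $(0,2/(\ell+1))$ such that $\varphi(s)=s-1/(\ell+1)$ on $[1/(\ell+1),3/(2\ell+2)]$. Define
\[
h(x)=\sum_{I\text{ exposed}}d^{\alpha-1}\varphi\{(x-b)/d\}.
\]
This function vanishes on $F$ and at all anchors. In an exposed cell, $h(a_I')=\epsilon_Id^{\alpha-1}$ and $h(z_I)=\beta d^{\alpha-1}$. No respondent lies at the light atom of such a cell, so
\[
\ip{\xi_Z}h_\HH=\frac{\beta S}n,\qquad
\norm h_n^2\le C\sum_{I\text{ exposed}}\epsilon_I^2d^{2\alpha-1}=C\lambda S,\qquad
\norm h_\HH^2\le CS .
\]
By (\ref{Q}) and (\ref{xiH}),
\begin{equation}\label{Qlow}
Q^{1/2}\ge c_3\beta\Delta_n^{1/2}-1,
\end{equation}
where $c_3$ depends only on $\ell$ and $\Lambda$.

Both (\ref{Qup}) and (\ref{Qlow}) hold with probability at least $1/12-1/50-o(1)>1/20$. Choose $\beta$ so that $C_3\beta^{1/2}\le c_3/4$, and then $\Delta_0$ so that $c_3\beta\Delta_0^{1/2}\ge20$. By (\ref{Qlow}), the first term on the right of (\ref{Qup}) is at most $Q/2$. Hence $\norm{\hat u}_n\ge Q/(2C_3\Delta_n^{1/2})\ge c_*\Delta_n^{1/2}$.
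\end{proof}

\subsection{Proof of Theorem \ref{lower}}

The next lemma converts a bound on the leverage function into [A1]. The use of the Haar matrix to flatten an orthonormal system is due to \citet{olevskii1975}.

\begin{lemma}\label{rotate}
Let $J$ be a power of two, let $\chi_1,\ldots,\chi_J$ be orthonormal in $L^2(\PP)$, and let $k>1$. If $\norm{J^{-1}\sum_j\chi_j^2}_{L^k(\PP)}\le R^2$, then their span has an orthonormal basis whose elements have $L^{2k}(\PP)$ norm at most $C_kR$.
\end{lemma}

\begin{proof}
Apply a uniformly distributed orthogonal matrix to $(\chi_j)$, and call the result $(v_j)$. For each $x$, the mean of $|v_j(x)|^{2k}$ over the matrix is at most $C_k\{J^{-1}\sum_i\chi_i(x)^2\}^k$. Some choice of matrix therefore has $\sum_j\norm{v_j}_{2k}^{2k}\le C_kJR^{2k}$. After reordering, $\norm{v_j}_{2k}\le C_kR(J/j)^{1/(2k)}$.

Now apply the orthogonal Haar matrix of order $J$ to $(v_j)$. Its first column has entries $J^{-1/2}$. For $0\le i<\log_2J$, each row has exactly one nonzero entry in the columns $2^i<j\le2^{i+1}$, and that entry has absolute value $(2^i/J)^{1/2}$. Each resulting function has $L^{2k}$ norm at most
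\[
C_kR\sum_{0\le i\le\log_2J}(2^i/J)^{1/2-1/(2k)}\le C_k'R .\qedhere
\]
\end{proof}

\emph{Step 1: eigenvalues and renorming.} Let $\PP$ be any distribution constructed in Section \ref{Sdesign}. Let $(\nu_j,\chi_j)$ be its eigenpairs for the norm $\norm\cdot_W$. We claim that
\begin{equation}\label{eig}
cj^{-\alpha}\le\nu_j\le Cj^{-\alpha},
\end{equation}
with constants depending only on $\ell$.

The upper bound is classical. Choose at most $2j+1$ points, including $0$ and $1$, so that the open intervals between them have length and $\PP$-mass at most $1/j$. If $h$ and its first $\ell-1$ derivatives vanish at these points, Taylor's formula gives $\int h^2d\PP\le j^{-\alpha}\norm h_W^2$. These conditions define a subspace of codimension at most $(2j+1)\ell$.

For the lower bound, divide $[0,1]$ into $j$ equal intervals. Since $|F|\ge2/3$, at least $j/3$ of them have half or more of their length in $F$. On each of these, place a rescaled smooth bump equal to one on the middle three quarters. The bumps have disjoint supports, and each has $\int h^2d\PP\ge1/(4j)$ and $\norm h_W^2\le Cj^{\alpha-1}$. The min-max principle now gives (\ref{eig}).

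Let $(\psi_j)$ be obtained from $(\chi_j)$ by orthogonal transformations within the blocks $2^i\le j<2^{i+1}$. Each $h\in W$ can be written as $h_0+\sum_ja_j\psi_j$, where $h_0$ vanishes $\PP$-almost everywhere and is $W$-orthogonal to the sum. Define
\begin{equation}\label{renorm}
\norm h_\HH^2=\norm{h_0}_W^2+\sum_jj^\alpha a_j^2 .
\end{equation}
By (\ref{eig}), this norm is equivalent to $\norm\cdot_W$ with a constant $\Lambda$ depending only on $\ell$. Its kernel has eigenpairs $(j^{-\alpha},\psi_j)$. Enlarge $\Lambda$ to cover the smoothing spline norm as well, and fix $\beta$, $\Delta_0$ and $c_*$ from Lemma \ref{design}. None of these constants depends on the design chosen next.

\emph{Step 2: choice of lengths.} Let $B\ge1$ be a constant. For $n\in\mathcal N$, take $2^i$ cells of length $d_i$, where
\[
d_i^{\alpha-1}=B\,2^{-i\alpha/k}\,n^{1-\alpha+\alpha/k}.
\]
If $k<\alpha$, use only $i=0$. If $k=\alpha$, use all integers $i$ with $1\le2^i\le n^{1/2}$. In both cases,
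\begin{equation}\label{Delta}
\Delta_n\ge(B/2)\lambda_n^*/\lambda,\qquad(nd_i)^{\alpha-1}\ge n^{1/2}.
\end{equation}

We check the remaining parts of (\ref{lengths}), using $\alpha\ge4$ and $\lambda=O(\lambda_n^*)$. If $k<\alpha$, then $d_0\to0$ because $\alpha(1-1/k)\ge2$, and $\lambda/d_0^\alpha=1/(\Delta_nn^2d_0)\to0$. If $k=\alpha$, then
\[
\sum_i2^id_i\le C\sum_i(2^i/n)^{(\alpha-2)/(\alpha-1)}\to0,\qquad
\max_i\frac\lambda{d_i^\alpha}\le\max_i\frac{C\log n}{(nd_i)^\alpha}\to0 .
\]
Since $\lambda_n^*/\lambda$ is bounded below on $\mathcal N$, (\ref{Delta}) allows us to choose $B$ so that
\[
\Delta_n\ge\Delta_0,\qquad c_*\Delta_n^{1/2}-3\ge M\max(1,\lambda_n^*/\lambda)^{1/2}.
\]
Associate the number $\tau=d_i^{\alpha-1}/n_r$ with group $i$ of stage $r$. Construct $\PP$ along a sequence so sparse that the values of $\tau$ for any two groups differ by a factor of at least two.

\emph{Step 3: moments.} We bound $L_t$ for the norm $\norm\cdot_W$ and $0<t\le1$. By (\ref{bulk}), $L_t\le Ct^{-1/\alpha}$ on $F$ and on every cell with $d\le t^{1/\alpha}$. In a longer cell, a heavy atom has mass at least $cd$, so $L_t\le C/d\le Ct^{-1/\alpha}$ there too. For the light atom of a longer cell of stage $r$, its mass and (\ref{sup}) give
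\[
L_t(z_I)\le\min(n_r,Cd^{\alpha-1}/t)\le Cn_r\min(1,\tau/t).
\]
Our choice of lengths makes $2^in_r^{k-1}=(B/\tau)^{k/\alpha}$. Summing over the groups,
\[
E\{L_t(X)^k\}\le Ct^{-k/\alpha}+C\sum_\tau\tau^{-k/\alpha}\min(1,\tau/t)^k\le Ct^{-k/\alpha},
\]
because the sums over $\tau\ge t$ and $\tau<t$ are both dominated by geometric series. Thus (\ref{lev}) holds for $\norm\cdot_W$, and hence for every equivalent norm.

For the block $J\le j<2J$, take $t=c(2J)^{-\alpha}$, with $c\le1$ from (\ref{eig}). Then $\sum_{J\le j<2J}\chi_j^2\le2L_t$, so Lemma \ref{rotate} applies with $R$ independent of $J$. Use the resulting bases in (\ref{renorm}). This gives a Sobolev kernel with $\mu_j=j^{-\alpha}$ that satisfies [A1].

Finally, a standard normal variable exceeds one in absolute value with probability above $0.3$. By Lemma \ref{design} and (\ref{sd}),
\[
\Pr\big(n^{1/2}|\hat\theta_I|\ge c_*\Delta_n^{1/2}-3\big)\ge0.3/20-o(1)\qquad(n=n_r).
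\]
This proves Theorem \ref{lower} and the claim in Remark \ref{spline}. \qed

\subsection{Proof of Theorem \ref{iff}}

Sufficiency follows from Theorem \ref{upper}. We show that $n\lambda=O(1)$ and $n\lambda^{1/\alpha}\to\infty$ are necessary. This settles the case $k>\alpha$, and Theorem \ref{lower} with $M=10$ then settles $k\le\alpha$. In both parts below, $\PP$ is uniform on $[0,1]$ and $K=\sum_jj^{-\alpha}e_j\otimes e_j$, where $e_1=1,e_2,\ldots$ is the trigonometric basis ordered by frequency. Thus [A1] holds for every $k$.

\emph{Necessity of $n\lambda=O(1)$.} Suppose that $\limsup n\lambda=\infty$. Put $a_r=1/(10\,r!)$. Choose $n_r$ so that $n_r\lambda_{n_r}a_r^2\to\infty$ and the integers $j_r=\lceil\lambda_{n_r}^{-1/\alpha}\rceil\ge2$ increase strictly. Let $g=1+\sum_ra_re_{j_r}$, which lies in $[1/2,3/2]$, and let $\pi=1/(1+g)$. Let $g_\lambda$ minimize $\int\pi(g-h)^2+\lambda\norm h_\HH^2$. Then $\norm{g_\lambda}_2\le C$ and
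\begin{equation}\label{normal}
\int\pi(g-g_\lambda)h=\lambda\ip{g_\lambda}h_\HH,\qquad h\in\HH .
\end{equation}

Take $n=n_r$, and set $\omega_r=2+\sum_{q\le r}a_qe_{j_q}$ and $h_r=\omega_re_{j_r}$. The function $h_r$ is bounded and lies in the span of $e_1,\ldots,e_{2j_r+1}$, so $\lambda^{1/2}\norm{h_r}_\HH\le C$. Using $\pi(1+g)=1$ and (\ref{normal}),
\begin{align*}
a_r&=\int g_\lambda e_{j_r}+\int\pi(g-g_\lambda)h_r+\int\pi(g-g_\lambda)(1+g-\omega_r)e_{j_r}\\
&\le C\lambda^{1/2}\norm{g_\lambda}_\HH+C\sum_{q>r}a_q .
\end{align*}
The last sum is $o(a_r)$. Hence $n^{1/2}\lambda\norm{g_\lambda}_\HH\to\infty$ along $(n_r)$. By the uniform boundedness principle, $n^{1/2}\lambda\ip{g_\lambda}m_\HH$ is unbounded for some $m\in\HH$.

By (\ref{normal}), $\hat b-(\hat T+\lambda)g_\lambda$ is an average of independent centered vectors, and their second moments are bounded. Therefore
\[
\lambda\norm{\hat g-g_\lambda}_\HH\le\norm{\hat b-(\hat T+\lambda)g_\lambda}_\HH=O_p(n^{-1/2}).
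\]
Let $Y$ be $m(X)$ plus independent standard normal noise. By (\ref{decomp}), $n^{1/2}(\hat\theta_I-\theta)$ is the sum of an unbounded deterministic sequence, an $O_p(1)$ term determined by the $(x_i,\delta_i)$, and a conditionally symmetric term. It is not bounded in probability.

\emph{Necessity of $n\lambda^{1/\alpha}\to\infty$.} Suppose that $\lambda\le Bn^{-\alpha}$ along a subsequence, with $B\ge1$, and use the null model. We first show that $\norm{\hat u}_n$ does not tend to zero in probability. By monotonicity, we may take $\lambda=Bn^{-\alpha}$ for this purpose. Applying (\ref{Qrate}) with $k>\alpha$, we find $C_4$ such that $\Pr(Q>C_4)\le1/4$.

Let $J\le n$ be odd with $J/n\to\varepsilon\in(0,1)$, and put
\[
h=\sum_{j\le J}\ip\xi{e_j}_\HH e_j,\qquad Z=\ip\xi h_\HH=\norm h_2^2 .
\]
With $D=\sum_{j\le J}e_j\otimes e_j$, we have $h=n^{-1}\sum_i(1-2\delta_i)D(\cdot,x_i)$, $D(x,x)=J$ and $\iint D^2=J$. It follows that
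\[
EZ=J/n,\qquad\Var(Z)\le2J/n^2,\qquad E\norm h_n^2\le(nJ+J^2)/n^2\le2 .
\]
The definition of $\hat u$ gives
\[
\norm{\hat u}_n\norm h_n\ge\ip{\hat u}h_n=Z-\lambda\ip{\hat u}h_\HH\ge Z-(Q\lambda J^\alpha Z)^{1/2}.
\]
Choose $\varepsilon$ so that $C_4B\varepsilon^{\alpha-1}\le1/16$. With probability at least $1/2-o(1)$, the right side is at least $\varepsilon/2$ and $\norm h_n\le3$. On that event, $\norm{\hat u}_n\ge\varepsilon/6$.

Return to the original $\lambda$. Since $1\in\HH$, we have $|\ip1{\hat u}_n|\le\norm1_\HH\norm\xi_\HH=o_p(1)$. The standard deviation in (\ref{sd}) is thus $(2+\norm{\hat u}_n^2)^{1/2}+o_p(1)$. The characteristic function of $n^{1/2}\hat\theta_I$ at one equals $E\exp(-1-\norm{\hat u}_n^2/2)+o(1)$. It does not converge to $e^{-1}$, so $\hat\theta_I$ is not efficient. \qed

\subsection{Proof of Theorem \ref{free}}

\emph{Sufficiency.} By (\ref{rem}) and Step 1 of Section \ref{Supper}, it is enough to show that $G=o_p(n)$. Fix an integer $q$. Let $D(x)$ be the distance from $x$ to the $q$th nearest respondent in the half sample defining $\hat S$. Put $D(x)=1$ if there are fewer than $q$ such respondents. Since $\ell\ge2$, every $h\in\HH$ has supremum and Lipschitz constant at most $C\norm h_\HH$. Averaging over the $q$ neighbors gives
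\[
h(x)^2\le\frac{2n}q\ip h{\hat Sh}_\HH+CD(x)^2\norm h_\HH^2 .
\]
Since $G=\int\ip{K_x}{(\hat S+\lambda)^{-1}K_x}_\HH\,d\PP(x)$, it follows that
\begin{equation}\label{nn}
\frac Gn\le\frac2q+\frac C{n^2\lambda}\,n\int D^2d\PP .
\end{equation}

For $0<s<1$, partition $[0,1]$ into $\lceil1/s\rceil$ intervals of length at most $s$, with $\PP$-masses $p_j$. For an independent draw $X$, the binomial lower tail bound gives
\[
n\Pr\{D(X)>s\}\le e^q\sum_jnp_j\exp(-cnp_j).
\]
The right side is at most $C_q/s$ and tends to zero for each fixed $s$. By dominated convergence,
\[
nE\{D(X)^2\}=\int_0^12s\,n\Pr\{D(X)>s\}\,ds\to0 .
\]
If $\liminf n^2\lambda>0$, the last term of (\ref{nn}) is therefore $o_p(1)$. As $q$ is arbitrary, $G=o_p(n)$.

\emph{Necessity.} Suppose that $n^2\lambda\to0$ along a subsequence, and let $\lambda'=\max(\lambda,n^{-3})$. Use one cell per stage, with $d^{\alpha-1}=(n^2\lambda')^{1/2}$. Then $d\to0$, $d\ge n^{-1/6}$, $n(\lambda')^{1/\alpha}\ge n^{1/4}$ and $\lambda'/d^\alpha\le n^{-2}$ for large $n$. Thus (\ref{lengths}) holds for $\lambda'$, and $\Delta_n=(n^2\lambda')^{-1/2}\to\infty$. Apply Lemma \ref{design} to the given kernel with tuning parameter $\lambda'$. By monotonicity, its lower bound on $\norm{\hat u}_n$ also holds for $\lambda$. The conclusion follows from (\ref{sd}). \qed

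\subsection{Proof of Theorem \ref{gauss}}

\emph{Sufficiency.} Sub-Gaussian eigenvalues give $\gamma(\lambda)\le C\{\log(1/\lambda)\}^{1/2}=o(n^{1-1/k})$. By [A1] and (\ref{EN}), $EN(\lambda)\le Cn^{1-k}\gamma(\lambda)^k\to0$. With probability tending to one, (\ref{trace}) then gives $G\le3\gamma(\lambda)=o(n)$. Hence $Q=o_p(1)$.

\emph{Necessity.} If the condition fails, there are $\kappa>0$ and a sequence $(n_r)$ with $\log(1/\lambda_{n_r})\ge4\kappa n_r^{2-2/k}$. Define $i_r$ by $2^{i_r}\le n_r^{1-1/k}<2^{i_r+1}$. Take the sequence so sparse that $i_{r+1}\ge i_r+2$ and $\sum_r2/n_r\le1/2$. Choose distinct points $a_r,z_r\in(2,3)$ tending to $2$. The covariate space consists of these points, the point $2$ and the interval $[0,1]$. Let $\PP$ give mass $1/n_r$ to each of $a_r$ and $z_r$, and spread the remaining mass uniformly on $[0,1]$.

Put $\nu_i=\exp(-\kappa4^i)$, and define $\vartheta_r\in(0,\pi/2)$ by $\sin^2\vartheta_r=\nu_{i_r+1}/\nu_{i_r}$. Let
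\[
f_r=n_r^{1/2}(\cos\vartheta_r\,1_{z_r}+\sin\vartheta_r\,1_{a_r}),\qquad
\tilde f_r=n_r^{1/2}(\cos\vartheta_r\,1_{a_r}-\sin\vartheta_r\,1_{z_r}).
\]
Together with the normalized trigonometric functions on $[0,1]$, extended by zero, these form an orthonormal basis of $L^2(\PP)$. Arrange this basis in blocks of size $2^i$, $i\ge0$, with $f_r$ in block $i_r$ and $\tilde f_r$ in block $i_r+1$. Define $K$ by assigning eigenvalue $\nu_i$ to block $i$. Then $\mu_j\le\exp(-\kappa j^2/4)$. The kernel is continuous, because its series converges uniformly on $[0,1]^2$ and $n_r\nu_{i_r}\to0$.

In any block, the trigonometric functions contribute at most $4$ to the average of the squared basis functions. In blocks $i_r$ and $i_r+1$, the one remaining function contributes a term of $L^k(\PP)$ norm at most $2^{-i_r}n_r(2/n_r)^{1/k}\le4$. Lemma \ref{rotate} therefore provides an eigenbasis satisfying [A1].

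Use the null model and take $n=n_r$. For large $r$,
\[
K(a_r,a_r)+n\lambda\le3n\nu_{i_r+1},\qquad K(a_r,z_r)\ge\frac n2(\nu_{i_r}\nu_{i_r+1})^{1/2},
\]
and $K(a_r,x)=0$ for all other $x$. With probability tending to $e^{-2}/4$, the only units at these two points are one respondent at $a_r$ and one nonrespondent at $z_r$. On this event, evaluating $(\hat T+\lambda)\hat g=\hat b$ at $a_r$ gives
\[
\hat g(a_r)=\frac{K(a_r,z_r)}{K(a_r,a_r)+n\lambda}\ge\frac16\exp\Big(\frac32\kappa4^{i_r}\Big).
\]
By (\ref{weights}), the conditional standard deviation of $\hat\theta_I$ is at least $\hat g(a_r)/n$, which tends to infinity. Thus $\hat\theta_I$ is not bounded in probability. \qed

\end{document}
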